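# Feature Contributions in Boosting Trees at Almost Linear Cost per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley decomposition of $R^2$ for a regression tree requires the Shapley values of squared predictions. For a tree with $L$ leaves and depth $D$, Q-SHAP computes them for $n$ samples in $O(nL^2D^2)$ operations. We give two faster exact algorithms. The first takes $O(nL^2)$ operations at every depth. The second takes $O(nL^{1+\varepsilon}+L^{\gamma})$ operations whenever $D\le c\log_2L$, where $\varepsilon>0$ is arbitrary and $\gamma$ depends only on $c$ and $\varepsilon$. On data sets of large enough polynomial size, the cost per sample thus falls from quadratic to almost linear in $L$, which is optimal up to the factor $L^\varepsilon$. The second bound also covers the joint loss of an ensemble, with all terms between trees included. For trees of unrestricted depth, we show that any exponent below two would give faster algorithms for orthogonal vector problems.

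## 1 Introduction

A fitted tree ensemble is often judged by its $R^2$, and its users want to know how much of that number is owed to each feature. The value of Shapley (1953) gives an additive answer. Lipovetsky and Conklin (2001) applied it to $R^2$ in linear regression. Covert et al. (2020) and Williamson and Feng (2020) estimate similar quantities for general models by sampling.

For individual predictions, the structure of a tree makes sampling unnecessary. TreeSHAP takes $O(LD^2)$ operations per sample (Lundberg et al., 2020). Yang (2021) lowered this to $O(LD)$ after a preprocessing step exponential in $D$, and Yu et al. (2022) removed that step. Li et al. (2026), Wettenstein et al. (2026) and Mohammadi et al. (2026) developed numerically stable methods based on quadrature.

A quadratic loss is harder, because it couples every two leaves. Jiang et al. (2025) expressed its Shapley values as a sum over pairs of leaves and obtained Q-SHAP, which takes $O(L^2D^2)$ operations per sample. One factor of $D$ can be saved by grafting a copy of the tree below each leaf and running the algorithm of Yu et al. (2022) on the result. Jiang et al. (2026) reached almost linear cost for oblivious trees, in which all nodes of a level share one split. Their bound for general trees remains $O(L^2D^2)$.

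We propose two algorithms, DQ-SHAP and BQ-SHAP, that need no such symmetry. Table 1 compares their costs. Neither restricts the number of features or how often a feature recurs on a path.

**Table 1.** Operations needed for the exact values of all features on $n$ samples.

| Method | Trees | Operations |
|---|---|---|
| Jiang et al. (2025) | all | $O(nL^2D^2)$ |
| Yu et al. (2022), on the grafted tree | all | $O(nL^2D)$ |
| Jiang et al. (2026) | oblivious | $O(nD+\min(n,L)LD)$ |
| DQ-SHAP (Theorem 1) | all | $O(nL^2)$ |
| BQ-SHAP (Theorem 2) | $D\le c\log_2L$ | $O(nL^{1+\varepsilon}+L^{\gamma})$ |

The main step behind BQ-SHAP reduces the quadratic terms of all samples to products with a fixed, polynomially large collection of matrices. The matrices needed by any one sample have almost linear total dimension.

Several of our tools are classical. Both algorithms start from the integral formula of Owen (1972), as do the quadrature methods above. DQ-SHAP combines offline recursion on a sequence of changes (Eppstein, 1994) with transposed product trees (Bostan et al., 2003). BQ-SHAP uses the biased Fourier expansion (O'Donnell, 2014); Gorji et al. (2024) applied Fourier expansions to ordinary SHAP values. Its branching rule is in the spirit of Kleitman and Winston (1982) and Impagliazzo et al. (2001). It also uses range trees in logarithmic dimension (Bentley, 1980; Chan, 2017) and rectangular matrix multiplication (Lotti and Romani, 1983).

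Section 2 sets up the problem. Sections 3 and 4 present the two algorithms, and Section 5 carries them over to boosting. Section 6 relates deep trees to orthogonal vectors, and Section 7 concludes. The propositions are proved in Appendix A, and operations are counted in Appendix B.

## 2 Shapley Values of $R^2$ and of Squared Predictions

### 2.1 Model Specification

Consider a binary tree with at most $L\ge2$ leaves and depth at most $D\ge1$, whose splits have the form $x_j\le\theta$. Each node $v$ stores the number $n^v>0$ of training samples reaching it, and each leaf $l$ stores a prediction $\hat m^l$. Put $a_l=\hat m^ln^l/n^{\mathrm{root}}$.

Let $F^l$ be the set of features on the path to $l$. For $j\in F^l$, the splits on $j$ along this path define an interval $I_j^l=(\theta,\theta']$, possibly unbounded. Let $\rho_j^l$ be the product of the ratios $n^{\mathrm{parent}}/n^{\mathrm{child}}$ over these splits. Define

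$$
w_j^l(x)=\begin{cases}\rho_j^l\,\mathbf 1\{x_j\in I_j^l\},& j\in F^l,\\ 1,& j\notin F^l.\end{cases}
$$

As in Jiang et al. (2025), the prediction from a subset $F$ of the feature set $\mathcal P$ is

$$
\hat m_F(x)=\sum_l a_l\prod_{j\in F}w_j^l(x). \tag{1}
$$

Unused features have Shapley value zero, and deleting them leaves the other values unchanged. We therefore take $\mathcal P=\bigcup_lF^l$ and $p=|\mathcal P|$. Arithmetic operations, comparisons and memory accesses have unit cost.

### 2.2 From $R^2$ to Squared Predictions

Given samples $(x_i,y_i)$, $i=1,\dots,n$, let $Q_F=\sum_i(y_i-\hat m_F(x_i))^2$. The feature-specific $R^2$ is the Shapley value of $F\mapsto1-Q_F/Q_\emptyset$. By linearity it equals

$$
\phi_{R^2,j}=\frac1{Q_\emptyset}\sum_{i=1}^n\bigl(2y_i\,\phi_{\hat m,j}(x_i)-\phi_{\hat m^2,j}(x_i)\bigr),
$$

where $\phi_{\hat m,j}$ is the ordinary TreeSHAP value and

$$
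\phi_{\hat m^2,j}(x)=\frac1p\sum_{F\subseteq\mathcal P\setminus j}\binom{p-1}{|F|}^{-1}\bigl(\hat m_{F\cup j}^2(x)-\hat m_F^2(x)\bigr). \tag{2}
$$

The TreeSHAP values cost $O(LD)$ per sample, which is within all of our bounds. It remains to compute (2).

### 2.3 From Squared Predictions to an Integral

Give each feature a variable $t_j$. Suppressing $x$ in the weights, put

$$
\kappa_j^{ll'}=1+t_j\bigl(w_j^lw_j^{l'}-1\bigr),\qquad G_x=\sum_{l,l'}a_la_{l'}\prod_{j\in\mathcal P}\kappa_j^{ll'},
$$

where the sum runs over ordered pairs. Write $\partial_j$ for the derivative in $t_j$. Owen's formula then takes the following form.

**Proposition 1.** *For every feature $j$,*

$$
\phi_{\hat m^2,j}(x)=\int_0^1(\partial_jG_x)(t,\dots,t)\,dt,
$$

*and the integrand is a polynomial of degree less than $2D$.*

## 3 The Algorithm DQ-SHAP for Single Samples

Leaves that are close in a depth-first walk have almost the same weights. We use this to share each factor $\kappa_j$ among many pairs of leaves. Throughout this section $x$ is fixed and every $t_j$ equals $t$.

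### 3.1 Notations

For polynomials $C=\sum_iC_it^i$ and $H=\sum_iH_it^i$, the dot product is $C\cdot H=\sum_iC_iH_i$. For a further polynomial $R$, let $C\triangleright R$ be the polynomial whose coefficient of $t^i$, $i\ge0$, is $\sum_kC_{i+k}R_k$. Thus

$$(C\triangleright R)\cdot H=C\cdot(RH).$$

**Proposition 2.** *Let $C$ and $H$ have degree at most $m$, and let $(\kappa_j)_{j\in E}$ be at most $m$ polynomials of degree at most one. Then $R=\prod_{j\in E}\kappa_j$, the polynomials $RH$ and $C\triangleright R$, and all the numbers*

$$C\cdot\Bigl(H\prod_{k\in E\setminus j}\kappa_k\Bigr),\qquad j\in E,$$

*can be computed in $O(m^{\log_23})$ operations in total.*

### 3.2 Distributing the Pairs of Leaves to Squares

Define weights at internal nodes by the same rule as at leaves, so that all weights at the root equal one. A depth-first walk from the root back to the root has at most $4L-3$ positions and meets each leaf once. Each step changes at most one weight, that of the feature belonging to the traversed edge.

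Repeat the root at the end until the number $M<8L$ of positions is a power of two. Position $u$ inherits the weights $w_j^u$ of its node. Its coefficient $a_u$ is $a_l$ at a leaf $l$ and zero elsewhere. We may then sum over pairs of positions in $G_x$.

Divide $\{1,\dots,M\}^2$ recursively into four quadrants, down to single points. For a resulting square $\Pi=P_1\times P_2$ of side $m$, let $V(\Pi)$ be the set of features of the edges traversed between consecutive positions of $P_1$ or between consecutive positions of $P_2$. Then $|V(\Pi)|<2m$. This set is $\mathcal P$ for the full square and is empty for a point.

If $j\notin V(\Pi)$, then $\kappa_j^{uu'}$ is the same polynomial for all $(u,u')\in\Pi$. Denote it by $\kappa_j^\Pi$ and its slope by $\dot\kappa_j^\Pi$. Define

$$
H_\Pi=\sum_{(u,u')\in\Pi}a_ua_{u'}\prod_{k\in V(\Pi)}\kappa_k^{uu'},\qquad
C_\Pi=\sum_{i=0}^{|V(\Pi)|}t^i\int_0^1\xi^i\prod_{k\notin V(\Pi)}\kappa_k^\Pi(\xi)\,d\xi .
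$$

For a quadrant $\Pi'$ of $\Pi$ we have $V(\Pi')\subseteq V(\Pi)$. Put $E(\Pi')=V(\Pi)\setminus V(\Pi')$ and $R_{\Pi'}=\prod_{k\in E(\Pi')}\kappa_k^{\Pi'}$.

**Theorem 1.** *The Shapley value in (2) satisfies*

$$
\phi_{\hat m^2,j}(x)=\sum_{\Pi':\,j\in E(\Pi')}\dot\kappa_j^{\Pi'}\Bigl[C_\Pi\cdot\Bigl(H_{\Pi'}\prod_{k\in E(\Pi')\setminus j}\kappa_k^{\Pi'}\Bigr)\Bigr], \tag{3}
$$

*where $\Pi$ is the parent of $\Pi'$. For a tree of any depth, the values of all features can be computed exactly in $O(L^2)$ operations.*

**Proof.** By the definition of $C_\Pi$,

$$
C_\Pi\cdot H=\int_0^1H\prod_{k\notin V(\Pi)}\kappa_k^\Pi\,dt\qquad\text{whenever }\deg H\le|V(\Pi)|. \tag{4}
$$

Since $\deg H_{\Pi'}\le|V(\Pi')|$, this applies to the summand of (3), which therefore equals

$$
\sum_{(u,u')\in\Pi'}a_ua_{u'}\bigl(w_j^uw_j^{u'}-1\bigr)\int_0^1\prod_{k\ne j}\kappa_k^{uu'}\,dt .
$$

Along the chain of squares containing a given point, $V$ decreases from $\mathcal P$ to $\emptyset$, so it loses $j$ exactly once. The squares in (3) thus partition $\{1,\dots,M\}^2$, and Proposition 1 gives (3).

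The polynomials in (3) obey two recursions. Directly from the definition,

$$H_\Pi=\sum_{\Pi'}R_{\Pi'}H_{\Pi'},$$

where the sum runs over the four quadrants. Applying (4) to $H=t^iR_{\Pi'}$ for $i\le|V(\Pi')|$ shows that $C_{\Pi'}$ is $C_\Pi\triangleright R_{\Pi'}$ truncated to degree $|V(\Pi')|$. For the full square, $C_\Pi=\sum_{i=0}^pt^i/(i+1)$.

Algorithm 1 evaluates these recursions. Appendix B.1 shows that it takes $O(L^2)$ operations. $\blacksquare$

### 3.3 The Algorithm

A single traversal of the squares passes $C_\Pi$ down and returns $H_\Pi$. All updates for one quadrant are computed together by Proposition 2.

**Algorithm 1: DQ-SHAP**

```
Set T[j] = 0 for every feature j
SQUARE(full square, Σ_{i=0..p} t^i/(i+1))
Return T

SQUARE(Π, C):
    if Π is a point (u,u'): return a_u a_u'
    H = 0
    for each quadrant Π' of Π:
        form E(Π') and R = R_Π'
        H' = SQUARE(Π', C ▷ R truncated to degree |V(Π')|)
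        for all j in E(Π'): add the summand of (3) to T[j]
        H = H + R H'
    return H
```

## 4 The Algorithm BQ-SHAP for Whole Data Sets

To go below $L^2$, we share work among samples. The obstacle is that the matrix $(\prod_j\kappa_j^{ll'})_{l,l'}$ depends on $x$ and can take exponentially many values. We remove this dependence in two steps, one for rare features and one for frequent features.

This section uses only the form (1), with at most $L$ terms and $|F^l|\le D$. The terms, which we still call leaves, need not come from one tree. We write $\binom m{\le s}=\sum_{i\le s}\binom mi$.

### 4.1 Removing Rare Features

For $S\subseteq\mathcal P$, let $A_S=\{l:S\subseteq F^l\}$. A *block* is a pair $(S,J)$ of disjoint feature sets with $A_S\neq\emptyset$. It *covers* the sets $U$ with $S\subseteq U\subseteq S\cup J$.

**Proposition 3.** *Let $B\ge2$ be an integer and $s=\lfloor\log_BL\rfloor$. There is a family $\mathcal B$ of blocks such that*

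1. *every set contained in some $F^l$ is covered by exactly one block;*
2. *$|J|\le BD$ for every block;*
3. *$\sum_{(S,J)\in\mathcal B}|A_S|\le L\binom D{\le s}$.*

*It can be built in $O(L^2D^2|\mathcal B|)$ operations.*

Put $\beta_j^l=w_j^l-1$, $\alpha_j^l=1+t_j\beta_j^l$ and $\tau_j=t_j(1-t_j)$. For a block $(S,J)$ and $l,l'\in A_S$, define

$$
b_l=a_l\prod_{j\in S}\beta_j^l\prod_{j\in F^l\setminus(S\cup J)}\alpha_j^l,\qquad
W_{ll'}=\prod_{j\in S}\tau_j\prod_{j\in J}\kappa_j^{ll'} .
$$

The vector $b$ and the symmetric matrix $W$ depend on the block, which we omit from the notation.

**Proposition 4.** *For any family $\mathcal B$ of blocks with property 1,*

$$G_x=\sum_{(S,J)\in\mathcal B}b^{\mathsf T}Wb. \tag{5}$$

In (5), each matrix depends on $x$ only through the features in $J$. All other dependence on $x$ lies in $b$, which is cheap to evaluate.

### 4.2 Fixing the Weights of Frequent Features

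A feature in $J$ may still have many thresholds, so tabulating $W$ for every $x$ is too expensive. We instead cut $W$ into a few submatrices drawn from a fixed list.

Fix a block $(S,J)$. A *group* is a nonempty set $g\subseteq A_S$ together with a stored number for each $l\in g$ and $j\in J$. It *agrees* with $x$ if these numbers equal $w_j^l(x)$.

**Proposition 5.** *Suppose $|J|\le q$. Let $B'\ge2$ be an integer, $s'=\lfloor\log_{B'}L\rfloor$ and $\Gamma=\binom{q+s'}{s'}$. There is a catalogue of at most $Z=(4B')^{q+s'}$ groups such that, for every $x$, the set $A_S$ is partitioned by at most $\Gamma$ catalogue groups that agree with $x$.*

*The catalogue can be built in $O(ZB'L(q+\log L))$ operations. The partition for a given $x$ can be found in $O(B'(q+s'+1)\Gamma)$ operations.*

For catalogue groups $g$ and $h$, let $W^{gh}$ be the matrix $(W_{ll'})_{l\in g,\,l'\in h}$ formed from their stored numbers. It does not depend on any sample.

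### 4.3 The Algorithm

We use the following theorem of Lotti and Romani (1983); see also Huang and Pan (1998). For every $\eta>0$ there is an integer $k=k(\eta)\ge1$ such that an $m\times m$ matrix can be multiplied by an $m\times m^k$ matrix in $O(m^{k+1+\eta})$ arithmetic operations. Taking vectors $m^k$ at a time, we can therefore apply one $m\times m$ matrix to $\nu$ vectors in

$$O\bigl(\nu\,m^{1+\eta}+m^{k+1+\eta}\bigr) \tag{6}$$

operations.

**Theorem 2.** *For every $c\ge1$ and $\varepsilon>0$ there is a constant $\gamma$ with the following property. Suppose that (1) has at most $L$ terms and $|F^l|\le D\le c\log_2L$ for all $l$. Then the values $\phi_{\hat m^2,j}(x_i)$, for all features $j$ and any $n$ points $x_1,\dots,x_n$, can be computed exactly and deterministically in*

$$O\bigl(nL^{1+\varepsilon}+L^{\gamma}\bigr)$$

*operations. The implied constant depends only on $c$ and $\varepsilon$.*

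**Proof.** Assume $\varepsilon\le1$ and put $\eta=\varepsilon/5$. We first choose $B$ and $B'$.

For $0<\zeta\le1$, the binomial theorem gives $\binom m{\le r}\le(1+\zeta)^m\zeta^{-r}$. Suppose $m\le\mu\log_2L$ with $\mu\ge1$, and $r\le\log_\Lambda L$ with $\Lambda\ge(4\mu/\eta)^{2/\eta}$. Taking $\zeta=\eta/(4\mu)$ yields

$$
\log_2\binom m{\le r}\le2\zeta m+r\log_2\frac1\zeta\le\eta\log_2L. \tag{7}
$$

Set

$$
B=\bigl\lceil(4c/\eta)^{2/\eta}\bigr\rceil,\qquad q=BD,\qquad B'=\bigl\lceil(4(Bc+1)/\eta)^{2/\eta}\bigr\rceil .
$$

Then $q+s'\le(Bc+1)\log_2L$. Apply (7) with $(\mu,\Lambda)=(c,B)$ and with $(\mu,\Lambda)=(Bc+1,B')$. Propositions 3 and 5 now give

$$
\sum_{(S,J)\in\mathcal B}|A_S|\le L^{1+\eta},\qquad\Gamma\le L^\eta,\qquad Z\le L^{\gamma_0}, \tag{8}
$$

where $\gamma_0=(Bc+1)\log_2(4B')$.

Choose $2D$ distinct rational nodes in $[0,1]$. Integrating their Lagrange basis polynomials gives a quadrature rule that is exact in degree less than $2D$. By Proposition 1, it suffices to evaluate the gradient of each $G_{x_i}$ at $(t,\dots,t)$ for these nodes $t$.

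Fix a sample and a block, and let $g,h$ range over the sample's partition from Proposition 5. Write $b_g$ for the restriction of $b$ to $g$. Since the groups agree with the sample,

$$b^{\mathsf T}Wb=\sum_{g,h}b_g^{\mathsf T}W^{gh}b_h .$$

The matrices involve $t_j$ only for $j\in S\cup J$, and $b$ involves $t_j$ only for $j\notin S\cup J$. Moreover $W^{hg}=(W^{gh})^{\mathsf T}$. Hence

$$
\partial_j(b^{\mathsf T}Wb)=
\begin{cases}
\sum_{g,h}b_g^{\mathsf T}\bigl[(\partial_jW^{gh})\,b_h\bigr],& j\in S\cup J,\\[4pt]
2\sum_{g,h}(\partial_jb_g)^{\mathsf T}\bigl[W^{gh}b_h\bigr],& j\notin S\cup J.
\end{cases} \tag{9}
$$

By Proposition 4, summing (9) over the blocks gives the gradient.

Each bracket in (9) is the product of a vector with a matrix that does not depend on the sample. We collect the vectors that all samples submit to the same matrix and multiply them together by (6). This is Algorithm 2. Appendix B.2 derives the stated cost from (6) and (8). $\blacksquare$

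**Algorithm 2: BQ-SHAP**

```
Build the blocks and a catalogue for each block
Set T[i,j] = 0 for every sample i and feature j
for each quadrature node t and each block (S,J):
    form W^{gh} and ∂_j W^{gh} (j in S ∪ J) for all catalogue groups g, h
    for each sample i:
        compute b, its derivatives, and the partition of A_S
        for g, h in the partition:
            submit b_h to W^{gh} and to each ∂_j W^{gh}
    multiply each matrix by all of its submitted vectors, using (6)
    for each sample i:
        add (9), times the quadrature weight of t, to T[i,·]
Return T
```

The coefficient of $n$ is optimal up to the factor $L^\varepsilon$. A complete tree with a different feature at each internal node has $D=\log_2L$ and $p=L-1$, so the output alone consists of $n(L-1)$ numbers.

## 5 The Algorithms for Tree Ensembles from Boosting

For an ensemble of $K$ trees, Jiang et al. (2025) decompose the loss reduction of each boosting stage separately, holding its residuals fixed. These *stagewise* values need one TreeSHAP computation and one computation of (2) per tree and sample.

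One can also let $\hat m_F$ be the subset prediction of the entire ensemble and take the Shapley values of its loss. We call these the *joint* values. This prediction again has the form (1): pool the leaves, and absorb the learning rate and intercept into their values.

The two notions differ. Let $X_1=X_2=Y=\pm1$ with equal frequency, and fit one stump on $X_1$ and then one on $X_2$, with learning rate $1/2$. The stagewise values are $(3/4,\,3/16)$, while the joint values are $(5/8,\,5/16)$. Computing the joint values over pairs of leaves takes time quadratic in $K$.

**Corollary 1.** *Consider $K$ trees, each with at most $L$ leaves and depth at most $D$.*

1. *The stagewise values can be computed in $O(KnL^2)$ operations, and in $O(K(nL^{1+\varepsilon}+L^\gamma))$ operations if $D\le c\log_2L$.*
2. *For every $\varepsilon>0$ there is a $\gamma'$ such that, for all $K$ and $D$, the joint values can be computed in $O\bigl(n(K2^D)^{1+\varepsilon}+2^{\gamma'D}\bigr)$ operations.*

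**Proof.** For the first part, apply Theorem 1 or Theorem 2 to each tree.

For the second, the pooled list has at most $N=K2^D$ leaves, and $D\le\log_2N$. If $2^D>N^{\varepsilon/2}$, apply Theorem 2 with $c=1$ and note that $N^\gamma\le2^{2\gamma D/\varepsilon}$.

Otherwise, take one block $(S,\emptyset)$ for each set $S$ contained in some $F^l$. These blocks are found by sorting, and $\sum_S|A_S|\le N2^D$. Equation (5) becomes

$$G_x=\sum_S\Bigl(\prod_{j\in S}\tau_j\Bigr)\Bigl(\sum_{l\in A_S}b_l\Bigr)^2.$$

Its gradient at $2D$ nodes costs $O(N2^DD^3)=O(N^{1+\varepsilon})$ per sample. $\blacksquare$

Theorem 2 also lowers the exponent for losses of higher degree, where direct expansion would run over $L^r$ tuples of leaves.

**Corollary 2.** *Under the assumptions of Theorem 2, let the loss of each sample be a polynomial of fixed degree $r\ge1$ in $\hat m_F$. Its Shapley values can be computed for all $n$ samples in $O(nL^{\lceil r/2\rceil+\varepsilon})+L^{O(1)}$ operations.*

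**Proof.** A product of two terms of (1) is again such a term: unite the feature sets, intersect the intervals and multiply the constants. For $1\le e\le r$, put $f=\hat m^{\lceil e/2\rceil}$ and $g=\hat m^{\lfloor e/2\rfloor}$, so that $4\hat m^e=(f+g)^2-(f-g)^2$. Both $f+g$ and $f-g$ have the form (1), with at most $2L^{\lceil r/2\rceil}$ terms and at most $\lceil r/2\rceil D$ features per term. Apply Theorem 2 with $\varepsilon/r$ in place of $\varepsilon$, and use linearity. $\blacksquare$

## 6 Deep Trees and Orthogonal Vectors

The next reduction shows what it would take to remove the depth assumption from Theorem 2.

**Theorem 3.** *Let $f_1,\dots,f_N$ and $z_1,\dots,z_n$ be vectors in $\{0,1\}^d$. One can construct points $x_1,\dots,x_n$ and $d+1$ trees, each with $O(Nd)$ leaves, depth $O(d+\log N)$ and $O(Nd^2)$ training samples, with the following property. The $d+1$ sums $\sum_i\phi_{\hat m^2,0}(x_i)$ for one feature $X_0$ determine the number of triples $(h,h',i)$ with*

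$$\sum_{k=1}^df_{hk}f_{h'k}z_{ik}=0.$$

*The construction and the recovery take $(N+n)\,\mathrm{poly}(d,\log(Nn))$ bit operations.*

**Proof.** Use features $X_0,\dots,X_{2d}$ and points $x_i=(0,z_i,0,\dots,0)$. By a *test* we mean a split whose failing child is a leaf of value zero.

For $r=0,\dots,d$, tree $r$ begins with the tests $X_{d+1}>0,\dots,X_{d+r}>0$, each failed by one training sample. A balanced tree of splits on $X_0$ at $2d,3d,\dots,Nd$ then creates $N$ branches, with $(d+1)^2$ training samples each.

Branch $h$ performs the following two tests for $k=1,\dots,d$ in turn:

- $X_0>hd+k-\tfrac12$, passed by $(d+2)(d+1-k)$ samples;
- $X_k>1-f_{hk}$, passed by $(d+1)(d+1-k)$ samples.

The failing leaves receive $k$ and $d+1-k$ samples, respectively. All counts are positive and all leaf regions are nonempty, so a training set realizes them. Choose the value of the last leaf on each branch so that its coefficient $a_l$ is one.

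Let $\rho=(d+2)/(d+1)$. At $x_i$, the last leaf of branch $h$ has weight $\rho f_{hk}z_{ik}$ for $1\le k\le d$. It has weight zero for features $0,d+1,\dots,d+r$. Proposition 1 gives, for tree $r$,

$$
\sum_i\phi_{\hat m^2,0}(x_i)=-\int_0^1(1-t)^r\,\Phi(t)\,dt,\qquad
\Phi(t)=\sum_{h,h',i}\prod_{k=1}^d\bigl(1-t+t\rho^2f_{hk}f_{h'k}z_{ik}\bigr).
$$

The polynomial $\Phi$ has degree at most $d$. In the basis $(1-t)^0,\dots,(1-t)^d$, these $d+1$ equations form a linear system with the invertible Hilbert matrix, so they determine $\Phi$.

At $t^*=1/(1-\rho^2)$, a factor of $\Phi$ vanishes if $f_{hk}f_{h'k}z_{ik}=1$, and otherwise equals $1-t^*\neq0$. The required count is therefore $\Phi(t^*)/(1-t^*)^d$. All rational numbers involved have $\mathrm{poly}(d,\log(Nn))$ bits. $\blacksquare$

Two consequences follow for algorithms that return exact rational values. Let $0<\varepsilon\le1\le\gamma$, and suppress logarithmic factors.

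First take $n=1$ and $z_1=(1,\dots,1)$. Running time $O(L^{2-\varepsilon})$ for one sample on all trees would count orthogonal pairs in time $N^{2-\varepsilon}\mathrm{poly}(d)$.

Second, running time $O(nL^{2-\varepsilon}+L^\gamma)$ on all trees would count orthogonal triples from three lists of length $n$ in time $n^{3-\varepsilon/\gamma}\mathrm{poly}(d)$. To see this, cut the first two lists into pieces of length $\lceil n^{1/\gamma}\rceil$. For each pair of pieces, apply Theorem 3 to their concatenation and to each piece alone, then subtract and halve.

We know of no algorithm with either running time for these vector problems. Their hardness was traditionally derived from the strong exponential time hypothesis (Williams, 2005). A refutation of even the weaker exponential time hypothesis has now been announced (OpenAI, 2026), so we claim only the reduction.

## 7 Conclusion

The Shapley values of a squared tree prediction can be computed in $O(L^2)$ operations at any depth. At logarithmic depth, their amortized cost is $O(L^{1+\varepsilon})$ per sample, close to that of ordinary TreeSHAP values, and this extends to the joint loss of an ensemble.

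The exponent $\gamma$ obtained in Theorem 2 is very large. That theorem determines the asymptotic cost per sample, but it does not yield a practical method for present data sizes. Theorem 1 has no additive term and applies to every $n$. Both results concern exact arithmetic, and we have not studied floating-point error or run experiments. How small $\gamma$ can be made remains open.

## References

Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, 23(4).

Bostan, A., Lecerf, G., and Schost, É. (2003). Tellegen's principle into practice. *ISSAC*.

Chan, T. M. (2017). Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *SoCG*.

Covert, I., Lundberg, S. M., and Lee, S.-I. (2020). Understanding global feature contributions with additive importance measures. *NeurIPS*.

Eppstein, D. (1994). Offline algorithms for dynamic minimum spanning tree problems. *Journal of Algorithms*, 17(2).

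Gorji, A., Amrollahi, A., and Krause, A. (2024). Amortized SHAP values via sparse Fourier function approximation. arXiv preprint.

Huang, X., and Pan, V. Y. (1998). Fast rectangular matrix multiplication and applications. *Journal of Complexity*, 14(2).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Jiang, Z., Zhang, M., and Zhang, D. (2025). Fast calculation of feature contributions in boosting trees. *UAI*. arXiv:2407.03515.

Jiang, Z., Zhang, M., and Zhang, D. (2026). qshap: Fast Shapley decomposition of $R^2$ for gradient-boosted trees. arXiv:2608.24104.

Karatsuba, A., and Ofman, Yu. (1962). Multiplication of many-digital numbers by automatic computers. *Doklady Akademii Nauk SSSR*, 145.

Kleitman, D. J., and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41.

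Li, W., Yu, Y., and Low, B. K. H. (2026). TreeGrad-Ranker: Feature ranking via $O(L)$-time gradients for decision trees. *ICLR*. arXiv:2602.11623.

Lipovetsky, S., and Conklin, M. (2001). Analysis of regression in game theory approach. *Applied Stochastic Models in Business and Industry*, 17(4).

Lotti, G., and Romani, F. (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23(2), 171–185.

Lundberg, S. M., et al. (2020). From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2.

Mohammadi, M., Reznikov, G., Sinitcyn, P., Muandet, K., and Chau, S. L. (2026). QuadraSHAP: $\epsilon$-exact Shapley values for product games in logarithmic parallel time. arXiv:2605.05870.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI (2026). The exponential time hypothesis is false. Preprint, github.com/openai/math.

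Owen, G. (1972). Multilinear extensions of games. *Management Science*, 18(5).

Shapley, L. S. (1953). A value for $n$-person games. *Contributions to the Theory of Games II*.

Wettenstein, R., Mitchell, R., and Yu, P. (2026). Quadrature-TreeSHAP: Depth-independent TreeSHAP and Shapley interactions. arXiv:2605.04497.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348.

Williamson, B., and Feng, J. (2020). Efficient nonparametric statistical inference on population feature importance using Shapley values. *ICML*.

Yang, J. (2021). Fast TreeSHAP: Accelerating SHAP value computation for trees. arXiv:2109.09847.

Yu, P., Xu, C., Bifet, A., and Read, J. (2022). Linear TreeShap. *NeurIPS*. arXiv:2209.08192.

## Appendix A: Proofs

**Proof of Proposition 1.** Write $\kappa_k^{ll'}=(1-t_k)+t_kw_k^lw_k^{l'}$ and expand the product. By (1),

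$$G_x=\sum_{F\subseteq\mathcal P}\hat m_F^2(x)\prod_{k\in F}t_k\prod_{k\notin F}(1-t_k).$$

Consequently,

$$(\partial_jG_x)(t,\dots,t)=\sum_{F\subseteq\mathcal P\setminus j}t^{|F|}(1-t)^{p-1-|F|}\bigl(\hat m_{F\cup j}^2(x)-\hat m_F^2(x)\bigr).$$

The beta integral $\int_0^1t^f(1-t)^{p-1-f}dt=\frac1p\binom{p-1}f^{-1}$ gives (2). Finally, $\kappa_k^{ll'}=1$ outside $F^l\cup F^{l'}$, so $G_x$ has total degree at most $2D$. $\blacksquare$

**Proof of Proposition 2.** Polynomials of degree $O(m)$ can be multiplied in $O(m^{\log_23})$ operations (Karatsuba and Ofman, 1962). The coefficients of $C\triangleright R$ occur in the product of $C$ with the reversal of $R$, so $\triangleright$ has the same cost.

The case $E=\emptyset$ is immediate. Otherwise, halve $E$ recursively and compute $R_{E'}=\prod_{k\in E'}\kappa_k$ from the bottom up for every resulting set $E'$. Let $C_{E'}$ be

$$C\triangleright\Bigl(H\prod_{k\in E\setminus E'}\kappa_k\Bigr)$$

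truncated to degree $|E'|-1$. In particular, $C_E$ is a truncation of $C\triangleright H$.

Suppose $E'$ has halves $E_1$ and $E_2$. For $i<|E_1|$, the polynomial $t^iR_{E_2}$ has degree less than $|E'|$. Hence the coefficient of $t^i$ in $C_{E_1}$ is $C_{E'}\cdot(t^iR_{E_2})$. So $C_{E_1}$ is a truncation of $C_{E'}\triangleright R_{E_2}$, and likewise for $C_{E_2}$. At a singleton, $C_{\{j\}}$ is the required number.

On a set of size $e$, both passes satisfy the cost recurrence $\mathcal T(e)=2\mathcal T(e/2)+O(e^{\log_23})$. Its solution is $O(e^{\log_23})$. $\blacksquare$

**Proof of Proposition 3.** Start with the block $(\emptyset,\mathcal P)$. Whenever a block $(S,J)$ has a feature $j\in J$ with $|A_{S\cup j}|\le|A_S|/B$, replace it by

$$(S,\,J\setminus j)\quad\text{and}\quad(S\cup j,\,J\setminus j).$$

Discard the second pair if $A_{S\cup j}$ is empty. The process stops because $J$ shrinks.

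The two new pairs partition the sets covered by the old one, and a discarded pair covers no subset of any $F^l$. This proves property 1. It also shows that distinct blocks have distinct sets $S$, since each block covers its own $S$.

In a final block, every $j\in J$ belongs to $F^l$ for more than $|A_S|/B$ leaves $l\in A_S$. Hence

$$|J|\,|A_S|/B\le\sum_{l\in A_S}|F^l|\le D|A_S|,$$

which is property 2.

Each addition to $S$ divides $|A_S|$ by at least $B$. Thus $1\le|A_S|\le LB^{-|S|}$, and $|S|\le s$. A leaf $l$ lies in $A_S$ only when $S\subseteq F^l$, so it is counted in at most $\binom D{\le s}$ blocks. This is property 3.

The recursion has depth at most $p\le LD$, and every block in it leads to a final block. It therefore visits $O(LD|\mathcal B|)$ blocks. Counting the occurrences of all features costs $O(LD)$ at each. $\blacksquare$

**Proof of Proposition 4.** Direct expansion gives

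$$
\alpha_j^l\alpha_j^{l'}+\tau_j\beta_j^l\beta_j^{l'}=1+t_j\bigl(\beta_j^l+\beta_j^{l'}+\beta_j^l\beta_j^{l'}\bigr)=\kappa_j^{ll'} .
$$

Therefore

$$
\prod_{j\in\mathcal P}\kappa_j^{ll'}=\sum_{U\subseteq\mathcal P}\ \prod_{j\in U}\tau_j\beta_j^l\beta_j^{l'}\prod_{j\notin U}\alpha_j^l\alpha_j^{l'} .
$$

For $j\notin F^l$ we have $\beta_j^l=0$ and $\alpha_j^l=1$. So only sets $U\subseteq F^l\cap F^{l'}$ contribute, and each is covered by exactly one block. The sum over the sets covered by $(S,J)$ is

$$
\prod_{j\in S}\tau_j\beta_j^l\beta_j^{l'}\prod_{j\in J}\kappa_j^{ll'}\prod_{j\notin S\cup J}\alpha_j^l\alpha_j^{l'} .
$$

This vanishes unless $l,l'\in A_S$. In that case, multiplying it by $a_la_{l'}$ gives $b_lW_{ll'}b_{l'}$. Summing over $l$, $l'$ and the blocks proves (5). $\blacksquare$

**Proof of Proposition 5.** *Cutting one feature.* Take a nonempty set $g$ of leaves and a feature $j$. Sort, with multiplicity, the at most $2|g|$ finite endpoints of the intervals $I_j^l$ with $l\in g$ and $j\in F^l$. Cut the real line at every $(\lfloor|g|/B'\rfloor+1)$-th endpoint.

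This gives at most $2B'$ cells of the form $(\theta,\theta']$, possibly unbounded. Each has at most $|g|/B'$ endpoints in its interior. Call $l$ *unsettled* on a cell if one of its endpoints lies in that interior, and *settled* otherwise. For a settled leaf, $w_j^l(x)$ is constant as $x_j$ ranges over the cell.

*The catalogue.* Order $J$ as $j_1,\dots,j_{|J|}$. We build a search tree whose nodes are pairs $(g,e)$, with weights stored for the first $e$ features. Its root is $(A_S,0)$. The nodes with $e=|J|$ are terminal and form the catalogue.

At any other node, cut feature $j_{e+1}$ for $g$ as above. For each cell, create the following two children, omitting empty ones:

- the settled leaves, with index $e+1$ and with their constant weights for $j_{e+1}$ stored;
- the unsettled leaves, with index $e$.

Both children inherit the weights stored earlier.

A path from the root has at most $q$ settled steps. Each unsettled step divides the size of the set by at least $B'$, so there are at most $s'$ of them. Every node has at most $4B'$ children. Hence there are at most $Z$ terminal nodes and $2Z$ nodes in all. Sorting and copying at each node give the stated construction cost.

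*The partition for $x$.* Start at the root. At each nonterminal node, locate the cell containing $x_{j_{e+1}}$ and follow the children of that cell. These children partition $g$, and their stored weights are correct for $x$. The terminal nodes reached therefore partition $A_S$ and agree with $x$.

For fixed $x$, such a node is determined by its sequence of settled and unsettled steps. The sequence has exactly $|J|$ settled steps and at most $s'$ unsettled steps, and it does not end in an unsettled step. Appending unsettled steps until there are exactly $s'$ is thus injective. So at most $\binom{|J|+s'}{s'}\le\Gamma$ terminal nodes are reached.

Every visited node lies on a path to one of them, and locating a cell takes $O(B')$ comparisons. This gives the stated search cost. $\blacksquare$

## Appendix B: Complexity of the Algorithms

### B.1 DQ-SHAP

One depth-first walk records the feature and new weight at every step in $O(L)$ operations.

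A call on a square $P_1\times P_2$ of side $m$ receives the list $V(\Pi)$, together with the weights of these features at the first positions of $P_1$ and $P_2$. It replays the fewer than $2m$ steps inside $P_1$ and $P_2$, using reusable arrays indexed by features. In $O(m)$ operations this yields the same data for each quadrant $\Pi'$, as well as $E(\Pi')$ and the factors $\kappa_j^{\Pi'}$ for $j\in E(\Pi')$.

All polynomials in the call have degree less than $2m$. By Proposition 2, the call costs $O(m^{\log_23})$ apart from its recursive calls. There are $M^2/4^i$ squares of side $2^i$, so the total is

$$
O\Bigl(\sum_{i\ge0}\frac{M^2}{4^i}\,3^i\Bigr)=O(M^2)=O(L^2).
$$

### B.2 BQ-SHAP

The numbers $B$, $B'$ and $k=k(\eta)$ are constants, so $q=O(D)$. We write $\tilde O$ to hide powers of $\log L$, and hence of $D$.

*Work for each sample.* All weights $w_j^l(x)$ with $j\in F^l$ are found in $O(LD)$ operations. Now fix a block and a quadrature node, put $m=|A_S|$, and pad the matrices of the block with zeros to size $m\times m$.

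- Each $b_l$ is a constant times at most $D$ factors and has at most $D$ nonzero partial derivatives. Computing $b$ and all these derivatives costs $\tilde O(m)$.
- Finding the partition costs $\tilde O(\Gamma)$.
- The sample submits at most $(1+D+q)\Gamma^2$ vectors. The first term of (6) charges $O(m^{1+\eta})$ for each.
- Given the products, evaluating (9) for all features costs $\tilde O(\Gamma^2m)$. In its second case, only pairs $(l,j)$ with $j\in F^l$ are visited.

Summing over the $2D$ nodes and all blocks, and using $m\le L$ and (8), the cost per sample is

$$
\tilde O\Bigl(L+\Gamma^2L^\eta\sum_{(S,J)\in\mathcal B}|A_S|\Bigr)=\tilde O\bigl(L^{1+4\eta}\bigr)=O\bigl(L^{1+\varepsilon}\bigr).
$$

*Work independent of $n$.* By (8), there are at most $L^{1+\eta}$ blocks and $\tilde O(L^{1+\eta+2\gamma_0})$ matrices. Each matrix is formed in $\tilde O(L^2)$ operations and incurs the second term of (6), at most $O(L^{k+1+\eta})$, once. The blocks, catalogues and quadrature weights cost less than this in total.

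Since $\eta\le1/5$, all of this work is $O(L^\gamma)$ with $\gamma=2\gamma_0+k+3$. Adding the two parts gives $O(nL^{1+\varepsilon}+L^\gamma)$.
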